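# Analysis of the minimizers selected by a sequential Monte Carlo method in partially observed systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential Monte Carlo; Stochastic optimization; Selection methods; Latent variables; Zero dynamics

## Abstract

When its cost involves only the observed coordinates of the state, a sequential Monte Carlo minimization (SMCM) algorithm faces an affine subspace of minimizers at every time. We ask which of them it returns. We consider the selection weights $(R-\min R+b/M)^{-\beta}$, where $M$ is the number of particles, $R$ is the $p$-th power of the norm of an $m$-dimensional residual and $\beta>\max\{1,m/p\}$. For regular propagation densities, the limit as $M\to\infty$ is a Bayesian filter if $p>m$, a greedy recursion if $p<m$, and a random measure-valued chain if $p=m$.

We then take $p=m=1$, observable linear dynamics with one latent coordinate, Gaussian propagation and data with bounded disturbances. Let $z$ be the multiplier of the zero dynamics. The error of the limit chain is bounded in mean square if $|z|<1$ and grows exponentially if $1<|z|<\sqrt\beta$. It is bounded again if $|z|>\sqrt\beta$ and the two coordinates are coupled strongly enough. In the middle range, and for stable dynamics, the largest mean square error over time has exact order $\log M$, and the long-run average is at least of order $\log M/\log\log M$.

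## 1. Introduction

We study the estimates produced by cost-reference particle filters [1,2], in the formulation that Míguez [3] calls sequential Monte Carlo minimization (SMCM). These algorithms propagate random samples of the state of a dynamical system, favor those with a low cost and report the best one. The main result of [3] is that, with suitable propagation densities and enough particles, some particle comes close to any admissible sequence of cost minimizers.

That result leaves one experiment in [3] unexplained. A five-dimensional laser model is tracked with costs that depend on a single coordinate, the measured intensity. The four latent coordinates have no effect on whether a state is a minimizer, yet the simulations recover them. The algorithm must therefore prefer some minimizers to others. In this paper we ask which minimizer is returned, and whether it stays close to the signal.

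We answer for the selection rule used in both experiments of [3]. Proposition 1 identifies its three possible limits as the number of particles $M$ grows. The combination chosen for the laser, an absolute residual and a scalar observation, is the critical one, and its limit remains random.

Our main contribution is the analysis of this critical case for linear dynamics with Gaussian propagation and bounded disturbances (Propositions 3 and 4). With one latent coordinate and the exponent $\beta=2$ of [3], the limit algorithm loses the signal whenever the zero dynamics is *mildly* unstable, $1<|z|<\sqrt2$. It withstands any larger value of $|z|$ if the coupling is strong enough. The failure also occurs for stable systems, where the mean square error tends to infinity with $M$. Many particles then do worse than a single one that ignores the data. In the limit $M\to\infty$, squaring the residual restores tracking, although it changes no minimizer.

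Sections 2 and 3 describe the notation, the algorithm and related work. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in the appendices.

## 2. Notation

A state is written $x=(o,u)$, with observed part $o\in\mathbb R^m$ and latent part $u\in\mathbb R^d$. The Euclidean norm is $|\cdot|$, and $V_m$ is the volume of the unit ball of $\mathbb R^m$. We write $\mu(G)=\int G\,d\mu$ and give probability measures the weak topology. The arrival times of a unit-rate Poisson process are $\Gamma_1<\Gamma_2<\cdots$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They never depend on $M$, on time or on the particles.

## 3. Sequential Monte Carlo minimization

### 3.1. Cost functions

The observations $y_t\in\mathbb R^m$ are fixed. For some $p>0$, the cost at time $t$ is
$$c_t(o,u)=|o-y_t|^p .$$
Its set of minimizers is $\{y_t\}\times\mathbb R^d$. The cost in Eq. (40) of [3] has this form, with $p=m=1$ and $d=4$.

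### 3.2. Algorithm

Fix $b>0$, $\beta>\max\{1,m/p\}$ and propagation densities $\rho_t(\cdot|x)$.

1. *Initialization.* Set $\mu_0^M=\delta_{x_0}$.
2. *Recursive step.* Draw $M$ independent parents from $\mu_{t-1}^M$. From each parent $x$, draw a child $x_t^{(i)}\sim\rho_t(\cdot|x)$. With $R_i=c_t(x_t^{(i)})$, set
$$w_i=\Big(1+\frac Mb\big(R_i-\min_jR_j\big)\Big)^{-\beta},\qquad \mu_t^M=\frac{\sum_iw_i\delta_{x_t^{(i)}}}{\sum_iw_i}.\tag{1}$$

The estimate $\hat x_t^M$ is the child of least cost. We call it the *leader*, and its weight is 1. For $b=1$ and $\beta=2$, (1) is the rule in Eqs. (32) and (44) of [3]. There it is applied to a prediction of the next cost, a variant that we treat in Section 5.2.

### 3.3. Particle filtering and power-law selection

Weights of type (1) come from [1] and are studied in [2]. Convergence to a maximum a posteriori path is proved in [4] for algorithms with likelihood weights. None of these works determines the choice that (1) makes among equally good minimizers.

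For $p>m$, rule (1) behaves like a kernel filter with a shrinking bandwidth. Such filters are known to be consistent [5], and Proposition 1(a) is a result of that kind. Filters that sample directly on the set $\{o=y_t\}$ are developed in [6]. Selection probabilities built from Poisson processes appear in the population models of [7,8], where the objects of interest are speed and genealogy.

It is well known that estimators which invert a system inherit its unstable zeros [9], and Proposition 2(b) is an instance. A loss of lock caused by such an inversion is described for a particle filter in [10]. Divergence of an ensemble Kalman filter on a dissipative system is proved in [11]. To our knowledge, the critical limit, the threshold $\sqrt\beta$ and the growth of the error with $M$ are new.

## 4. Asymptotic behavior

### 4.1. Assumptions and notations

**Assumption 1.** For each $t$, the density $\rho_t(o,u|x)$ and its marginal $q_t(o|x)=\int\rho_t(o,u|x)\,du$ are bounded and jointly continuous, and $q_t>0$.

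For the long-time results we use the *linear model*. Here $m=1$ and $\rho_t(\cdot|x)=\mathcal N(Ax,I)$, with
$$A=\begin{pmatrix}A_{11}&K\\A_{21}&Z\end{pmatrix},\qquad K\in\mathbb R^{1\times d},\quad Z\in\mathbb R^{d\times d}.$$
Any other positive definite covariance reduces to $I$ by a lower triangular change of coordinates and a change of $b$. We call $Z$ the *zero dynamics*. It propagates the latent error when the observed coordinate is matched exactly. If $d=1$ we write $z$ and $\kappa$ for $Z$ and $K$, and observability means $\kappa\ne0$.

**Assumption 2.** There is a sequence $x_t^o$, with $x_0^o=x_0$ and $x_t^o\in\{y_t\}\times\mathbb R^d$ for $t\ge1$, such that $(\xi_t,\zeta_t):=x_t^o-Ax_{t-1}^o$ is bounded.

This is the counterpart of Assumption 2 in [3]. It holds if the data come from a signal with dynamics $A$ and bounded state and observation noise. To obtain $x_t^o$, replace the first coordinate of the signal by $y_t$. The *error* of a state $x$ at time $t$ is $x-x_t^o$.

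### 4.2. Convergence with the number of particles

Given a probability measure $\mu_{t-1}$, let
$$f_t=\int q_t(y_t|x)\,\mu_{t-1}(dx),\qquad \nu_t(u)=\frac1{f_t}\int\rho_t(y_t,u|x)\,\mu_{t-1}(dx).$$
We regard the density $\nu_t$ as a probability measure on $\{y_t\}\times\mathbb R^d$.

**Proposition 1.** *Under Assumption 1, for every $t$ the pair $(\mu_t^M,\hat x_t^M)$ converges in distribution, as $M\to\infty$, to the value $(\mu_t,\hat x_t)$ of the following Markov chain. Start from $\mu_0=\delta_{x_0}$. Given $\mu_{t-1}$, draw $X_0,X_1,\ldots$ i.i.d. from $\nu_t$ and an independent Poisson process $(\Gamma_k)$. Set $\hat x_t=X_0$ and*

*(a) $\mu_t=\nu_t$, if $p>m$;*

*(b) $\mu_t=\delta_{X_0}$, if $p<m$;*

*(c) if $p=m$,*
$$\mu_t\ \propto\ \delta_{X_0}+\sum_{k\ge1}\Big(1+\frac{\Gamma_k}{bV_mf_t}\Big)^{-\beta}\delta_{X_k}.\tag{2}$$

In case (a) the algorithm samples the posterior of the state given exact observations. In case (b) it keeps a single hypothesis. In case (c) the weight left for alternatives to the leader depends on how well $y_t$ was predicted. A poor prediction makes $f_t$ small and leaves little weight for the particles that could correct it.

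### 4.3. Behavior of the latent variables

Write $\hat e_t=\hat x_t-x_t^o$ and $\hat e_t^M=\hat x_t^M-x_t^o$. We say that the limit chain *tracks* if $\sup_t\mathbb E|\hat e_t|^2<\infty$. As in [3], the limit in $M$ is taken before the limit in $t$. The non-critical cases reduce to classical facts.

**Proposition 2.** *Consider the linear model under Assumption 2.*

*(a) If $p>1$ and $(Z,K)$ is detectable, in particular if $A$ is stable, the limit chain tracks.*

*(b) If $p<1$, it tracks if and only if $Z$ has spectral radius less than 1.*

The next two propositions are the main results.

**Proposition 3.** *Consider the linear model under Assumption 2, with $p=d=1$ and $\kappa\neq0$.*

*(a) If $|z|<1$, the limit chain tracks.*

*(b) If $1<|z|<\sqrt\beta$, then $t^{-1}\log|\hat e_t|\to\log|z|$ almost surely.*

*(c) If $|z|>\sqrt\beta$, there is $\kappa_0$, depending only on $z$ and $\beta$, such that the limit chain tracks whenever $|\kappa|\ge\kappa_0$.*

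Thus the interval in (b), which is valid for every $\kappa\ne0$, cannot be extended beyond either endpoint.

The threshold has a simple informal explanation. Suppose that the leader mispredicts an observation by a large amount $r$. After that step, the rivals of its successor share a weight of about $e^{-\beta r^2/2}$. The successor mispredicts the next observation by about $zr$, which has likelihood $e^{-z^2r^2/2}$. If $z^2<\beta$, even a perfectly placed rival is too light to take over, and the situation repeats with a larger $r$. If $z^2>\beta$, the error grows fast enough for a rival to win.

For finite $M$ the growth continues up to the scale $\sqrt{\log M}$.

**Proposition 4.** *Consider the linear model under Assumption 2, with $p=1$ and any $d\geq1$. Suppose that $A$ has spectral radius less than 1, and that $Z$ has a real eigenvalue $z$ with $1<|z|<\sqrt\beta$ and $\sup_j\|Z^j\|/|z|^j<\infty$. Then, for all large $M$,*
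$$c\log M\le\sup_t\mathbb E|\hat e_t^M|^2\le C\log M,\tag{3}$$
*and the lower bound is reached at a time $t=O(\log\log M)$. If $d=1$, then also*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|\hat e_t^M|^2\ge\frac{c\log M}{\log\log M}.\tag{4}$$

The upper bound in (3) holds for every selection rule. In order of magnitude, therefore, (1) is as bad on these systems as any rule can be.

## 5. Examples

### 5.1. A system with one step of memory

For any $z$ and any $\kappa\ne0$, the matrix
$$A=\begin{pmatrix}-z&\kappa\\-z^2/\kappa&z\end{pmatrix}$$
satisfies $A^2=0$. The signal forgets each disturbance after one step, and the estimate obtained with $M=1$ has bounded mean square error. The limit chain behaves as follows.

| | $\lvert z\rvert<1$ | $1<\lvert z\rvert<\sqrt\beta$ | $\lvert z\rvert>\sqrt\beta$ |
|---|---|---|---|
| $p>1$ | tracks | tracks | tracks |
| $p=1$ | tracks | diverges | tracks if $\lvert\kappa\rvert\ge\kappa_0$ |
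| $p<1$ | tracks | diverges | diverges |

For $p=1$, $\beta=2$ and $z=5/4$, the bounds (3) and (4) hold even when $x_0=0$ and all observations are zero.

### 5.2. Selection by predicted cost

In the laser experiment of [3], particles at time $t$ are weighted by the predicted cost $|y_{t+1}-[Ax]_1|$, with $b=1$ and $\beta=2$. Take Gaussian propagation with identity covariance and
$$A=\begin{pmatrix}1/5&1/5\\-5/2&0\end{pmatrix},$$
whose eigenvalues have modulus $1/\sqrt2$. Let the data be generated with bounded noise.

In the basis $(1,1)/\sqrt2$, $n=(-1,1)/\sqrt2$, the predicted cost is a constant multiple of a residual in the first coordinate. The algorithm is then that of Section 3.2, with a different $b$ and with $z=\kappa=5/4$. Assumption 2 is obtained by projecting the signal on the line $[Ax]_1=y_{t+1}$. Since $1<5/4<\sqrt2$, Propositions 3(b) and 4 apply to the particle of least predicted cost.

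The particle of least actual cost at time $t+1$ is also affected. In the limit all parents predict $y_{t+1}$ exactly, so Lemma 1 below, applied in the original coordinates, shows that its parent is drawn from $\mu_t$. That parent has the same law as $\hat x_t$. As $An\ne0$, the limiting error of the child tends to infinity in probability.

## 6. Conclusions

We have identified the minimizer that an SMCM algorithm with weights (1) returns when $M$ is large. The answer depends on the power of the residual, which leaves the minimization problem unchanged. For the linear model with the critical power, we have shown that:

- with one latent coordinate, divergence for every nonzero coupling occurs on $1<|z|<\sqrt\beta$, and both endpoints are sharp;
- for stable dynamics in that range, the mean square error grows without bound as particles are added.

We have not settled the endpoints themselves, weak coupling with $|z|>\sqrt\beta$, complex dominant eigenvalues of $Z$, or the gap between (3) and (4). The tracking statements concern the limit chain only. We make no claim about the nonlinear laser model.

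## Appendix A. Proofs of Propositions 1 and 2

### A.1. Auxiliary result

**Lemma 1.** *Under Assumption 1, suppose that the measures $\mu_{t-1}^M$ are deterministic and converge weakly to $\mu_{t-1}$. Then $(\mu_t^M,\hat x_t^M)$ converges in distribution to the pair constructed from $\mu_{t-1}$ in Proposition 1.*

**Proof.** We drop the index $t$. The children $(o_i,u_i)$ are i.i.d. Put $r_i=M^{1/m}(o_i-y)$. By Assumption 1, $M$ times the density of $(r_i,u_i)$ converges pointwise to $f\nu(u)$. Also, $M$ times the density of $r_i$ is bounded by $\|q\|_\infty$ and converges to $f$.

Relabel the children so that $|r_0|<|r_1|<\cdots$. For fixed $n$, the joint density of $(r_k,u_k)_{k\le n}$ converges pointwise to
$$f^{n+1}e^{-V_mf|r_n|^m}\prod_{k\le n}\nu(u_k),\qquad |r_0|<\cdots<|r_n|.$$
This is a probability density, so Scheffé's lemma gives convergence in total variation. In the limit the $u_k$ are i.i.d. with density $\nu$, and they are independent of the numbers $V_mf|r_k|^m$, which are unit Poisson arrival times. This identifies the limit of the leader.

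*Case $p\le m$.* We have
$$w_k=\big(1+M^{1-p/m}(|r_k|^p-|r_0|^p)/b\big)^{-\beta}.$$
For fixed $k\ge1$ this tends to 0 if $p<m$, and to the weight in (2) if $p=m$. If $|r_k|^p\ge2|r_0|^p$, then $w_k\le C|r_k|^{-p\beta}$. Since $p\beta>m$,
$$\mathbb E\sum_k|r_k|^{-p\beta}\mathbf 1\{|r_k|>L\}\le\|q\|_\infty\int_{|r|>L}|r|^{-p\beta}dr\longrightarrow0\quad(L\to\infty).$$
Choose $L$ large and then $n$ large. With probability close to 1, uniformly in large $M$, the weight $\sum_{k>n}w_k$ is then small. As $w_0=1$, (b) and (c) follow.

*Case $p>m$.* Now $M\min R=M^{1-p/m}|r_0|^p\to0$ in probability. The ratio of $w_i$ to $\tilde w_i=(1+MR_i/b)^{-\beta}$ lies in $[1,(1+M\min R/b)^\beta]$, so we may replace $w_i$ by $\tilde w_i$.

Let $G$ be bounded and continuous. The function $(o,x)\mapsto\int G(o,u)\rho(o,u|x)\,du$ is bounded, and it is continuous by Scheffé's lemma. Put $n_M=M^{1-m/p}$. The substitution $o=y+M^{-1/p}r$ gives
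$$\mathbb E\Big[\frac1{n_M}\sum_i\tilde w_iG(o_i,u_i)\Big]\longrightarrow f\,\nu(G)\int(1+|r|^p/b)^{-\beta}dr .$$
The variance is $O(1/n_M)$ because $\tilde w_i^2\le\tilde w_i$. Dividing by the same sum with $G=1$ proves (a). ∎

### A.2. Main arguments

Proposition 1 follows by induction on $t$. By Skorokhod's representation we may assume that $\mu_{t-1}^M\to\mu_{t-1}$ almost surely. We then apply Lemma 1 conditionally and use bounded convergence.

For Proposition 2, note that the child of a particle with error $e$ has error
$$Ae-(\xi_t,\zeta_t)+\mathcal N(0,I).\tag{5}$$
In the limit chain all errors have the form $(0,u)$. If $p<1$, (5) gives $u_t=Zu_{t-1}-\zeta_t+\mathcal N(0,I)$. The covariance $\sum_{j<t}Z^j(Z^j)^\top$ is bounded if and only if $Z$ is stable, and the mean is then bounded too.

If $p>1$, $\mu_t$ is the Kalman predictor for the same recursion, with measurements $\xi_t=Ku_{t-1}+\mathcal N(0,1)$. Under detectability its covariance converges, and its gain converges to a stabilizing one [12, Ch. 4]. The inputs $\xi_t,\zeta_t$ are bounded, so the mean is bounded. ∎

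## Appendix B. Proofs of Propositions 3(b) and 4

### B.1. Auxiliary results

Here $p=1$, and the value $M=\infty$ denotes the limit chain. We identify particles with their errors and omit the superscript $M$. For the step from $t-1$ to $t$, write
$$Ae-(\xi_t,\zeta_t)=(g(e),h(e)),\qquad \ell=e^{-g^2/2},\qquad \lambda_t=\mu_{t-1}(\ell),\qquad\bar\mu=\ell\,\mu_{t-1}/\lambda_t .$$
Thus $g(e)$ is the misprediction of $y_t$ by $e$, and $\lambda_t=\sqrt{2\pi}f_t\le1$. Let $\varepsilon_t$ be the sum of the unnormalized weights at time $t$, excluding that of the leader. Put
$$\sigma=\frac{\beta-1}{2\beta},\qquad\tau=M^{-\sigma},\qquad\Sigma=\sum_{k\ge1}(b/\Gamma_k)^\beta,$$
with $\tau=0$ if $M=\infty$. The variable $\Sigma$ is positive stable with index $1/\beta$. Hence $\mathbb E\log(1+\Sigma)<\infty$, and $\mathbb P(\Sigma<x)>0$ for every $x>0$. The lemmas below hold for all large $M$, including $M=\infty$.

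**Lemma 2.** *Condition on the past and suppose that $\lambda_t\ge\sqrt\tau$. On an enlarged probability space there are independent variables $S\sim\bar\mu$, $N\sim\mathcal N(0,I_d)$ and $\Sigma$ with the following property. Outside an event of probability $O(\sqrt\tau)$, the new leader is a child of $S$, and*
$$\hat e_t=(\hat o,\,h(S)+N),\qquad|\hat o|\le\tau,\qquad\varepsilon_t\le\lambda_t^\beta(\Sigma+C\sqrt\tau).$$

**Proof.** For $M=\infty$ this follows from (2) and (5), since $V_1f_t\le\lambda_t$. Let $M$ be finite.

The latent noise of a child is independent of all parents and costs, which provides $N$. The Gaussian density is Lipschitz, so the cost of a child of $e$ has density $\sqrt{2/\pi}\,\ell(e)+O(r)$ at $r\geq0$, uniformly in $e$. On $[0,2\tau]$ the cost of a child therefore has density $\sqrt{2/\pi}\,\lambda_t(1+O(\sqrt\tau))$, and its hazard rate is at most $\lambda_t$.

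It follows that the least cost $\hat R$ exceeds $\tau$ with probability at most $e^{-cM\tau^{3/2}}\le e^{-cM^{1/4}}$. Given $\hat R\le\tau$, the law of the leader's parent is within $O(\tau/\lambda_t)=O(\sqrt\tau)$ of $\bar\mu$ in total variation. A maximal coupling provides $S$.

Let $H$ be the cumulative hazard function of the cost. Given the leader and its parent, the other $M-1$ values $H(R_i)-H(\hat R)$ are i.i.d. standard exponential. The $k$-th smallest equals $\sum_{j\le k}E_j/(M-j)$, with i.i.d. standard exponential $E_j$. It is thus at least $\Gamma_k/M$, where $\Gamma_k=\sum_{j\le k}E_j$.

If $\hat R\le\tau$, the corresponding cost exceeds $\hat R$ by at least $\min\{\tau,\Gamma_k/(M\lambda_t)\}$. Hence
$$\varepsilon_t\le\lambda_t^\beta\Sigma+M\big(b/(M\tau)\big)^\beta=\lambda_t^\beta\Sigma+b^\beta\tau^\beta .$$
Finally, $\tau^\beta\le\lambda_t^\beta\sqrt\tau$. ∎

From now on, $Zv=zv$ with $1<|z|<\sqrt\beta$, $Kv=1$ and $\|Z^j\|\le C|z|^j$. In Proposition 3(b) we take $v=1/\kappa$. In Proposition 4 the normalization is possible, because $Kv=0$ would make $z$ an eigenvalue of $A$.

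Choose $\delta\in(0,1/2)$ so small that $\theta=(1+\delta)^2+\delta$ satisfies
$$\theta z^2+\delta\le\beta(1-\delta)^2.\tag{6}$$
Let $B$ be a large constant, fixed in the next lemma. We say that time $t$ is *locked at level* $r$ if
$$|r|\ge B,\qquad|\hat e_t-(0,rv)|\le2,\qquad\varepsilon_t\le e^{-\theta r^2/2}.$$

**Lemma 3.** *Suppose that time $t$ is locked at level $r$, and put $r_j=z^jr$. With conditional probability at least $1/2$,*
$$|\hat e_{t+j}-(0,r_jv)|\le\tfrac12|r_jv|\qquad\text{for all }j\ge0\text{ with }r_j^2\le\tfrac\sigma4\log M .$$

**Proof.** Call the step from $t+j$ to $t+j+1$ *regular* if the conclusion of Lemma 2 holds, $S$ is the old leader, $|N|\le|r_j|^{1/2}$, and $2^\beta(\Sigma+1)\le e^{\delta r_j^2/2}$.

Suppose that the first $j$ steps are regular. The observed parts of the leaders are then bounded, and
$$|\hat e_{t+j}-(0,r_jv)|\le C|z|^j+C\sum_{i<j}|z|^{j-1-i}|r_i|^{1/2}\le CB^{-1/2}|r_j| .$$
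For large $B$ this gives the stated bound. It also gives $|g(\hat e_{t+j})-r_j|\le\delta|r_j|$ for the next step, so that $\hat\ell=\ell(\hat e_{t+j})$ satisfies
$$e^{-(1+\delta)^2r_j^2/2}\le\hat\ell\le e^{-(1-\delta)^2r_j^2/2}.$$

Assume inductively that $\varepsilon_{t+j}\le e^{-\theta r_j^2/2}$. Then $\varepsilon_{t+j}\le\hat\ell e^{-\delta r_j^2/2}$. Consequently $\hat\ell/2\le\lambda_{t+j+1}\le2\hat\ell$, and $\bar\mu$ gives the rivals of the leader a mass at most $e^{-\delta r_j^2/2}$.

The restriction on $j$ ensures that $\lambda_{t+j+1}\ge\sqrt\tau$, so Lemma 2 applies. By Markov's inequality for $|N|^2$ and for $\log(1+\Sigma)$, the next step fails to be regular with probability $O(\sqrt\tau+1/|r_j|)$. If it is regular, (6) yields
$$\varepsilon_{t+j+1}\le(2\hat\ell)^\beta(\Sigma+1)\le e^{-(\beta(1-\delta)^2-\delta)r_j^2/2}\le e^{-\theta r_{j+1}^2/2},$$
which closes the induction.

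The failure probabilities add up to $O(1/B)+O(\sqrt\tau\log\log M)$, where the second term is absent if $M=\infty$. This is at most $1/2$ for large $B$ and $M$. ∎

**Lemma 4.** *(i) Time 1 is locked at level $B$ with probability at least $c$.*

*(ii) Let $d=1$. Suppose that $\lambda_t\ge\sqrt\tau$ and $\bar\mu\{(o,u):|o|>1\}\le1/4$. Then time $t$ is locked at some level with conditional probability at least $c$.*

**Proof.** (i) Here $S=0$ and $\lambda_1$ is a positive constant. By Lemma 2 it suffices that $|h(0)+N-Bv|\le1$ and $\Sigma\le\frac12e^{-\theta B^2/2}$. These events are independent and have positive probabilities that do not depend on $M$.

(ii) We have $\bar\mu\{\ell<\lambda_t/2\}\le1/2$. So, with probability at least $1/4$, the variable $S=(o,u)$ satisfies $|o|\le1$ and $\ell(S)\ge\lambda_t/2$. For such $S$ we have $\kappa h(S)=zg(S)+O(1)$.

Put $r=\kappa(h(S)+N)$. With conditional probability at least $c$, the difference $r-zg(S)$ has the sign of $zg(S)$ and modulus in $[B,B+1]$. Then $|r|\ge B$. Since $\theta z^2<\beta$, we also have $\theta r^2\le\beta g(S)^2+C$. Therefore
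$$e^{-\theta r^2/2}\ge c\,\ell(S)^\beta\ge c_1\lambda_t^\beta$$
for a constant $c_1>0$. The independent event $\Sigma\le c_1/2$ has positive probability. Lemma 2 now shows that time $t$ is locked at level $r$ with probability at least $c-O(\sqrt\tau)$. ∎

### B.2. Proof of Proposition 3(b)

For $M=\infty$ the hypotheses of Lemma 4(ii) hold at every time. By Lemmas 3 and 4, the event $\{t^{-1}\log|\hat e_t|\to\log|z|\}$ has conditional probability at least $c/2$ given the chain up to any time. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of the event. The event therefore has probability 1. ∎

### B.3. Proof of Proposition 4

*Upper bound in (3).* Let $\eta_t$ be the largest norm among the $M$ noise vectors drawn at time $t$, so that $\mathbb E\eta_t^2\le C\log M$. Iterating (5) along the ancestors of the leader gives
$$|\hat e_t|\le\sum_{j<t}\|A^j\|(\eta_{t-j}+C).$$
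As $A$ is stable, Minkowski's inequality gives the bound.

*Lower bound in (3).* Let $j$ be the largest integer with $(z^jB)^2\le\frac\sigma4\log M$, so that $j=O(\log\log M)$. By Lemmas 4(i) and 3, $|\hat e_{1+j}|^2\ge c\log M$ with probability at least $c$.

*Proof of (4).* It suffices to show that, for every $s\ge1$,
$$\mathbb P\big(|\hat e_t|^2\ge c\log M\text{ for some }t\in[s,\,s+C\log\log M]\big)\ge c.\tag{7}$$
Indeed, (4) follows by summing over disjoint windows.

We first bound $\varepsilon_t$ for an arbitrary past. The cost of a child has density at most 1. Except with probability $2^{-M}$, the least cost lies below the median of the cost distribution. Given such a least cost, the other costs have densities at most 2, and the conditional mean of $\varepsilon_t$ is at most
$$2M\int_0^\infty(1+Mx/b)^{-\beta}dx=\frac{2b}{\beta-1}.$$
Thus $1+\varepsilon_t\le\tau^{-1/4}$ with probability $1-o(1)$, uniformly in the past.

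Call $\hat e_t$ *small* if $|\hat e_t|^2\le c_2\log M$, where $c_2>0$ is chosen so that this implies $\ell(\hat e_t)\ge\tau^{1/4}$ in the next step. If $\hat e_t$ is small and $1+\varepsilon_t\le\tau^{-1/4}$, then $\lambda_{t+1}\ge\sqrt\tau$. By Lemma 2, one of the following therefore holds with probability $1-o(1)$:

- $\hat e_s$ or $\hat e_{s+1}$ is not small;
- $\lambda_{s+2}\ge\sqrt\tau$, and the least cost at time $s+1$ is at most $\tau$.

The first case implies the event in (7). In the second, the particles at time $s+1$ with $|o|>1$ have total weight $O(M^{1-\beta})=O(\tau^{2\beta})$. Their $\bar\mu$-mass is then $O(\tau^{2\beta-1/2})=o(1)$, and Lemma 4(ii) applies. So time $s+2$ is locked at some level $r$ with conditional probability at least $c$.

If $r^2>\frac\sigma4\log M$, the event in (7) has already occurred. Otherwise we apply Lemma 3 with the largest admissible $j$. This $j$ is $O(\log\log M)$ and satisfies $r_j^2>\frac{\sigma}{4z^2}\log M$, which proves (7). ∎

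## Appendix C. Proof of Proposition 3(a) and (c)

### C.1. Reduction and part (a)

We work with the limit chain and describe a particle at time $t$ by its misprediction $s=\kappa u-\xi_{t+1}$, where $u$ is its latent error. It suffices to bound the second moment of this variable for the leader. Now $\ell(s)=e^{-s^2/2}$, and we abbreviate $\lambda=\lambda_t$.

By (2) and (5), the atoms and weights of $\mu_t$ are
$$X_k=zS_k+a_t+\kappa N_k,\qquad w_0=1,\qquad w_k=\Big(1+\frac{\Gamma_k}{b'\lambda}\Big)^{-\beta}\quad(k\ge1).$$
Here $b'=b\sqrt{2/\pi}$ and $(a_t)$ is bounded and deterministic. The variables $S_k\sim\bar\mu$ and $N_k\sim\mathcal N(0,1)$ and the Poisson process are independent. Let $\nu$ be the common law of the $X_k$.

We use Chebyshev's association inequality in the following form. If $J\ge0$ is even and nonincreasing in $|x|$, then, for every probability measure $\pi$ on $\mathbb R$,
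$$\pi(x^2J)\le\pi(x^2)\,\pi(J).\tag{8}$$

By (8), $\bar\mu(s^2)\le\mu_{t-1}(s^2)$. The weights are independent of the atoms given the past, so
$$m_t^2:=\mathbb E\,\mu_t(s^2)=\mathbb EX_0^2 .$$
Minkowski's inequality gives $m_t\le|z|m_{t-1}+C$. This proves (a). ∎

### C.2. Part (c)

Fix $\delta>0$ with $|z|-\delta>\sqrt\beta(1+\delta)$. Put $\chi=2z^2\beta^2/\kappa^4$, and take $|\kappa|$ so large that
$$2z^2/\kappa^2\le\delta,\qquad\chi(1+4z^2)\le\tfrac12 .\tag{9}$$
This defines $\kappa_0$. Let
$$W=\bar\mu(s^2),\qquad D=\bar\mu\big(s^2\,\mathbf 1\{\ell(s)^{1+\delta}\ge\lambda\}\big).$$
Primes on $\bar\mu,\lambda,W,D$ refer to the next step. With $Y=\sum_{k\ge0}w_k\ell(X_k)$ and $\omega_k=w_k\ell(X_k)/Y$,
$$\bar\mu'=\sum_{k\geq0}\omega_k\delta_{X_k},\qquad\lambda'=Y\Big/\sum_{k\geq0}w_k .$$
We prove three estimates, with expectations conditional on the past.

**Step 1: $\mathbb E\sum_{k\ge1}\omega_kX_k^2\le\chi W+C$.**

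The pairs $(\Gamma_k,X_k)_{k\ge1}$ form a Poisson process that is independent of $X_0$. Mecke's formula [13, Theorem 4.1] expresses the expected sum over its points as an integral over one added point. For every $G\ge0$ it gives
$$\mathbb E\sum_{k\ge1}\omega_kG(X_k)=\nu(GJ),\qquad J(x)=b'\lambda\,\mathbb E\int_1^\infty\frac{\ell(x)}{\ell(x)+r^\beta Y}\,dr .$$
In particular $\nu(J)\le1$. Substituting $r\mapsto\ell(x)^{1/\beta}r$, we find $J=\ell^{1/\beta}J_0$, where
$$J_0(x)=b'\lambda\,\mathbb E\int_{\ell(x)^{-1/\beta}}^\infty\frac{dr}{1+r^\beta Y}$$
is even and nonincreasing in $|x|$.

Let $\pi_a=\mathcal N(a,\kappa^2)$. The normalization of $\ell^{1/\beta}\pi_a$ is Gaussian, with mean $\beta a/(\beta+\kappa^2)$ and variance at most $\beta$. Applying (8) to this Gaussian and to $J_0$ yields
$$\pi_a(x^2J)\le(\beta+\beta^2a^2/\kappa^4)\,\pi_a(J).$$
The function $a\mapsto\pi_a(J)$ is even and nonincreasing in $|a|$, because it is a convolution of two such functions. We integrate over $a=zS_0+a_t$ and use (8) again, together with $\nu(J)\le1$. This gives
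$$\nu(x^2J)\le\beta+\beta^2\kappa^{-4}\,\mathbb E(zS_0+a_t)^2\le\chi W+C .$$

**Step 2: $\mathbb E\,\omega_0X_0^2\le2z^2D+C$.**

At least half of the mass of $\bar\mu$ lies on $\{\ell\ge\lambda/2\}$. By (9), a child of such a point $s$ falls in $[-1,1]$ with probability at least $c\,e^{-z^2s^2/\kappa^2}\ge c\lambda^\delta$. Hence $\nu[-1,1]\ge c\lambda^\delta$.

For the first $k\ge1$ with $|X_k|\le1$, the time $\Gamma_k$ is exponential with rate $\nu[-1,1]$ and independent of $(S_0,N_0)$. Since $\omega_0\le\ell(X_0)/(w_k\ell(1))$,
$$\mathbb E[\omega_0\mid S_0,N_0]\le C\,\ell(X_0)\,\lambda^{-\beta(1+\delta)}.\tag{10}$$

We split $\mathbb E\,\omega_0X_0^2$ over three events.

- On $\{\ell(S_0)^{1+\delta}\ge\lambda\}$ we use $\omega_0\le1$. The contribution is at most $2z^2D+C$.
- On $\{|X_0-zS_0|>\delta|S_0|\}$ we have $|X_0|\le(1+|z|/\delta)|a_t+\kappa N_0|$. The contribution is at most $C$.
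- On the remaining event, $\lambda>\ell(S_0)^{1+\delta}$ and $(|z|-\delta)|S_0|\le|X_0|\le(|z|+\delta)|S_0|$. By (10), the integrand is at most
$$C\,S_0^2\,\ell(S_0)^{(|z|-\delta)^2-\beta(1+\delta)^2}.$$
The exponent is positive, so this is bounded.

**Step 3: $\mathbb E\big[X_0^2\,\mathbf 1\{\ell(X_0)^{1+\delta}\ge\lambda'\}\big]\le C$.**

We have $\sum_{k\geq0}w_k\le1+\Sigma$, so $\lambda'\ge\ell(X_0)/(1+\Sigma)$. On the event in question, this forces $X_0^2\le2\delta^{-1}\log(1+\Sigma)$, which is integrable.

**Conclusion.** Steps 1 and 2 give $\mathbb EW'\le\chi W+2z^2D+C$. Steps 1 and 3 give $\mathbb ED'\le\chi W+C$. By (9),
$$\mathbb E\big[W'+4z^2D'\big]\le\tfrac12\big(W+4z^2D\big)+C .$$
The initial value is finite, so the unconditional mean of $W$ is bounded in time. Since $\mathbb EX_0^2\le2z^2\,\mathbb EW+C$, the limit chain tracks. ∎
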